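# Mixing Rates of the Markov Chain Generated by the Bernstein Density Copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitted to consecutive values of a stationary real series with a continuous margin, the Bernstein density copula of order $k$ defines a Markov chain. We ask how much of the α-mixing of the data this chain inherits. If $\alpha(h)\le\rho^h$, its worst-case geometric rate is $1-(1+o(1))\pi^2\ln^2\rho/(2\ln^2k)$ as $k\to\infty$, and the best bound that is uniform in $k$ has the form $\exp(-\mathrm{const}\cdot h^{1/3})$. In the worst case a rate $h^{-p}$ becomes $h^{-p/2}$. These losses already occur for Markov data whose copula density is smooth and positive on the open unit square, so smoothing alone can slow mixing down. Under geometric mixing, the first two upper bounds extend with high probability to a rank-based estimator, the second with a smaller constant. They hold simultaneously for all orders between a constant and the sample size.

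**Key words:** Bernstein copula; α-mixing; copula-based Markov chain; empirical beta copula; spectral gap; bootstrap.

## 1 Introduction

The copula of two consecutive observations, together with the marginal distribution, determines a stationary Markov chain, see Darsow, Nguyen, and Olsen (1992) and Chen and Fan (2006). Simulation, multi-step prediction and resampling from a fitted copula all run this chain, and their behavior depends on how fast it mixes.

For many parametric copulas, geometric mixing follows from Beare (2010) and Longla and Peligrad (2012). Among nonparametric models, Bernstein copulas are convenient because they are true copulas and easy to sample. Li, Mikusiński, and Taylor (1998) study them as Markov operators, and Sancetta and Satchell (2004) turn them into estimators. Bouezmarni, Rombouts, and Taamouti (2008) study the Bernstein density copula for data with $\alpha(h)\le\rho^h$. Janssen, Swanepoel, and Veraverbeke (2014) allow unknown margins for independent data. Segers, Sibuya, and Tsukahara (2017) take the order equal to the sample size, which gives the empirical beta copula. None of these results on Bernstein copulas controls the long-run behavior of the fitted chain. The kernel-based Markov bootstraps of Rajarshi (1990) and Paparoditis and Politis (2002) obtain such control from positivity of the transition density on a compact state space.

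We ask whether the output of the estimator of Bouezmarni, Rombouts, and Taamouti satisfies the mixing condition imposed on its input. One might expect no loss, since smoothing adds independent noise and cannot increase the dependence within a pair. This is correct, as far as geometric mixing uniformly in the order is concerned, when consecutive observations have maximal correlation below one. It is false in general. Let $\alpha_k(h)$ be the mixing coefficient of the chain generated by the Bernstein approximation of order $k$, and let $\lambda=\ln(1/\rho)$. For stationary real data with a continuous margin, not necessarily Markov, we prove the following.

- If $\alpha(h)\le\rho^h$, then $\alpha_k(h)\le\rho_k^h$ with $1-\rho_k\sim\pi^2\lambda^2/(2\ln^2k)$. The constant is exact, as shown by examples that depend on $k$.
- Under the same condition, the worst case of $\sup_k\alpha_k(h)$ lies between $\exp(-4\lambda^{2/3}h^{1/3})$ and $3\rho^{-1}\exp(-\lambda^{2/3}h^{1/3})$ for large $h$.
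- If $\alpha(h)\le h^{-p}$, the worst case of $\sup_k\alpha_k(h)$ has order $h^{-p/2}$.

Under geometric mixing we also obtain bounds of the first two types for a rank-based estimator, up to and including the empirical beta copula. For Markov data they justify a bootstrap for means of bounded, almost everywhere continuous functions, with no density or minorization assumption.

The closest earlier work comes from two other areas. Feng and Iyer (2019) and Coti Zelati, Delgadino, and Elgindi (2020) show that an exponentially mixing map or flow, perturbed by a diffusion of strength $\nu$, relaxes in time $O(\ln^2\nu)$. These bounds come without sharp constants or matching examples, see also Cooperman, Iyer, Rowan, and Son (2025). Our examples are Markov kernels, so they do not settle sharpness for smooth flows. Diaconis, Holmes, and Neal (2000) and Chen, Lovász, and Pak (1999) show that adding a velocity variable can reduce a mixing time to its square root. Our examples reverse their construction, by hiding the velocity at a scale that the Bernstein polynomials erase.

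Our uniform bound combines a telescoping argument like that of Feng and Iyer with the use of oscillations familiar from weak Poincaré inequalities (Röckner and Wang, 2001). The exact constant comes from an inequality of Fejér (1916), whose link with numerical radii appears in Haagerup and de la Harpe (1992).

Section 2 defines the chains. Section 3 contains the upper bounds, their sharpness, the results for the estimator, and the bootstrap. Section 4 lists what remains open.

## 2 Bernstein copula chain

Let $\{X_t\}$ be a strictly stationary real sequence with continuous distribution function $F$, and put $U_t=F(X_t)$. Let $\alpha(h)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge h)$. Our main condition is that, for some $0<\rho<1$,

$$\alpha(h)\le\rho^h,\qquad h\ge1.\tag{1}$$

We write

$$\lambda=\ln(1/\rho),\qquad \Gamma_k=\frac{\pi^2\lambda^2}{2\ln^2k}.$$

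For $k\ge2$ and $0\le i<k$, define the *cell* $I_i=(i/k,(i+1)/k]$ and the beta density $b_i(s)=k\binom{k-1}{i}s^i(1-s)^{k-1-i}$. The Bernstein density copula of a stationary sequence $V$ with uniform margins is

$$c_k^V(s_1,s_2)=\sum_{i,j=0}^{k-1}P(V_0\in I_i,V_1\in I_j)\,b_i(s_1)b_j(s_2).\tag{2}$$

Its margins are uniform because $\sum_ib_i=k$. The choice $V=U$ gives $c_k$, the expectation of the estimator of Bouezmarni, Rombouts, and Taamouti (2008) applied to the pairs $(X_t,X_{t+1})$.

To define the estimator, let $R_1,\dots,R_n$ be the ranks of $X_1,\dots,X_n$, with ties broken in any way and indices read modulo $n$. Given the data, put

$$\hat V_t=(R_{\tau+t}-\xi_t)/n,$$

where $\tau$ is uniform on $\{1,\dots,n\}$, the $\xi_t$ are uniform on $(0,1)$, and all are independent. This sequence is stationary with uniform margins, and we set $\hat c_k=c_k^{\hat V}$. If $k$ divides $n$, this is the usual rank-based Bernstein estimator, with the pair $(X_n,X_1)$ included. For $k=n$ it is the density of the empirical beta copula. For other $k$, the $\xi_t$ supply the checkerboard correction that keeps the margins uniform, as in Lu and Ghosh (2023).

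Let $Q_k$ and $\hat Q_k$ be the transition operators with kernels $c_k$ and $\hat c_k$. Let $\alpha_k(h)$ and $\hat\alpha_k(h)$ be the mixing coefficients of the corresponding stationary chains. We also write $Qf(u)=E[f(U_1)\mid U_0=u]$. For a stationary Markov chain $Z$, the coefficient at lag $h$ equals the coefficient between $Z_0$ and $Z_h$ (Bradley, 2005, Section 3).

On $[0,1]$, norms, inner products and $|A|$ refer to Lebesgue measure. Define $Lf(v)=\int fb_i$ for $v\in I_i$. This operator is positive, preserves constants and integrals, and contracts every $L^p$. Given $V$, draw independent variables $Y_t$, where $Y_t$ has density $b_i$ if $V_t\in I_i$. We call $Y$ the *smoothed sequence*. It is stationary, the pair $(Y_0,Y_1)$ has density (2), and

$$\mathrm{Cov}(g(Y_0),f(Y_j))=\mathrm{Cov}(Lg(V_0),Lf(V_j)),\qquad j\ge1.\tag{3}$$

We need two elementary bounds. If $\zeta_1,\zeta_2$ have mixing coefficient $a$ and take values in intervals of lengths $o_1,o_2$, integration over level sets gives

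$$|\mathrm{Cov}(\zeta_1,\zeta_2)|\le a\,o_1o_2.\tag{4}$$

For a step function $\psi=\sum_l\beta_l\mathbf 1_{(0,y_l]}$ with distinct $y_l\le y$, put $\|\psi\|_V=\sum_l|\beta_l|$. Then

$$\max(\|L\psi-\psi\|_1,\|L^*\psi-\psi\|_1)\le\|\psi\|_V\sqrt{y/k}.\tag{5}$$

Indeed, both norms are at most $E|\psi(V_0)-\psi(Y_0)|$, and it suffices to treat $\psi=\mathbf 1_{(0,y]}$. When $V_0\in I_i$, realize $Y_0$ as the $(i+1)$-th smallest of $k$ independent uniform variables, and let $S$ of these be at most $y$. Then $Y_0\le y$ exactly when $V_0\le S/k$, so the expectation equals $E|S/k-y|\le\sqrt{y/k}$.

Below, $C$ denotes constants that do not depend on $n$, $k$ or $h$.

## 3 Main results

The Bernstein chain has the same two-dimensional law as the smoothed sequence. We therefore begin by comparing any stationary sequence with the Markov chain that shares this law.

**Proposition 1 (Markov Approximation).** *Let $Y$ be a strictly stationary sequence in $\mathbb R^d$. Let $a(j)$ and $r(j)$ be the mixing coefficient and the maximal correlation between $Y_0$ and $Y_j$. Let $\alpha_Z$ be the mixing coefficient of the stationary Markov chain with $(Z_0,Z_1)$ distributed as $(Y_0,Y_1)$. The following hold for all $h\ge1$.*

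*(i) For integers $1\le M<N$, we have $\alpha_Z(h)\le w^h$, where*

$$w=\frac N{N-1}\Big(1+2\sum_{j=M+1}^Nr(j)\Big)\cos\frac\pi{M+2}.$$

*(ii) For every integer $m\ge1$, we have $\alpha_Z(h)\le a(m)+2e^{-h/m^2}$.*

*(iii) If $a(m)\le m^{-p}$ for all $m$ and some $p>0$, then $\alpha_Z(h)\le Ch^{-p/2}$, where $C$ depends only on $p$.*

*Proof.* Let $Kf(y)=E[f(Y_1)\mid Y_0=y]$, acting on centered functions in $L^2$ of the law of $Y_0$.

(i) Take a complex centered $f$ of norm one and put $z_j=E[f(Y_j)\overline{f(Y_0)}]$. Then $z_1=\langle Kf,f\rangle$, $|z_j|\le r(|j|)$, and

$$\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)z_je^{-\mathrm ij\theta}=\frac1NE\Big|\sum_{t=1}^Nf(Y_t)e^{-\mathrm it\theta}\Big|^2\ge0.$$

Delete the terms with $|j|>M$ and add $2\sum_{j=M+1}^Nr(j)$. The result is a nonnegative trigonometric polynomial of degree at most $M$. Fejér's inequality states that the Fourier coefficients of such a polynomial satisfy $|\beta_1|\le\beta_0\cos(\pi/(M+2))$. Hence $|\langle Kf,f\rangle|\le w$, so the numerical radius of $K$ is at most $w$.

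By the power inequality (Pearcy, 1966), the numerical radius of $K^h$ is at most $w^h$, and therefore $\|K^h\|\le2w^h$. Centered indicators have norm at most $1/2$, which gives (i).

(ii) Let $f$ be a centered indicator, $f_t=K^tf$ and $E_t=\|f_t\|^2$. Each $f_t$ is centered and takes values in an interval of length one. For $0\le j\le m$, put $D_j=f_{t+m-j}(Y_j)$. Since $D_j=E[D_{j+1}\mid Y_j]$,

$$E(D_{j+1}-D_j)^2=E_{t+m-j-1}-E_{t+m-j}.$$

By (4) and the Cauchy–Schwarz inequality,

$$E_t+E_{t+m}-2a(m)\le E(D_m-D_0)^2\le m(E_t-E_{t+m}).$$

Thus $E_{t+m}\le\theta E_t+(1-\theta)a(m)$ with $\theta=(m-1)/(m+1)\le e^{-2/m}$. Iterating,

$$E_{t+lm}\le a(m)+e^{-2l/m}E_t,\qquad l\ge0.\tag{6}$$

Reversing time gives the same bound for $K^*$. If $2t\le h$, then $|\langle g,K^hf\rangle|\le\|K^{*t}g\|\,\|K^tf\|$. Take $t=m\lfloor h/(2m)\rfloor$ and use $E_0\le1/4$. This gives $\alpha_Z(h)\le a(m)+(e^2/4)e^{-h/m^2}$.

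(iii) Choose an integer $J$ with $e^{-2J}\le2^{-p-1}$, and put $t_0=0$ and $t_j=t_{j-1}+J4^j$. With $m=2^j$, (6) gives $E_{t_j}\le2^{-jp}+2^{-p-1}E_{t_{j-1}}$. By induction, $E_{t_j}\le2\cdot2^{-jp}$. Since $t_j\le2J4^j$ and $E_t$ is nonincreasing, $E_t\le Ct^{-p/2}$. We conclude as in (ii). □

The next proposition applies these inequalities to the Bernstein chain. The data need not be Markov, and their copula need not have a density.

**Proposition 2 (Inherited Mixing Rates).** *Suppose that (1) holds. For every $\varepsilon>0$ there is $k_0=k_0(\rho,\varepsilon)$ such that*

$$\alpha_k(h)\le\{1-(1-\varepsilon)\Gamma_k\}^h,\qquad k\ge k_0,\ h\ge1.\tag{7}$$

*Moreover,*

$$\alpha_k(h)\le3\rho^{-1}\exp(-\lambda^{2/3}h^{1/3}),\qquad k\ge2,\ h\ge1.\tag{8}$$

*If (1) is replaced by $\alpha(h)\le h^{-p}$ with $p>0$, then $\sup_k\alpha_k(h)\le Ch^{-p/2}$.*

*Proof.* Let $Y$ be the smoothed sequence of $U$. By (3) and (4), $a(j)\le\alpha(j)$. Since $Lf$ is constant on cells, $\|Lf\|_\infty\le\sqrt k\|f\|_2$, and hence $r(j)\le4k\alpha(j)$.

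In Proposition 1(i), take $M=\lceil(\ln k+3\ln\ln k)/\lambda\rceil$ and let $N\to\infty$. Then

$$w=\{1+O(\ln^{-3}k)\}\cos\frac{\pi}{M+2}=1-(1+o(1))\Gamma_k,$$

which proves (7). For (8), put $x=(h/\lambda)^{1/3}$, so that $\lambda x=\lambda^{2/3}h^{1/3}$. The bound is trivial if $x<1$. Otherwise, Proposition 1(ii) with $m=\lfloor x\rfloor$ gives $\alpha_k(h)\le(\rho^{-1}+2)e^{-\lambda x}$. The last assertion follows from Proposition 1(iii). □

We now show that these losses occur even when the Markov model is correctly specified. Call a stationary Markov chain *regular* if it has uniform margins and its copula density is positive and infinitely differentiable on $(0,1)^2$.

**Proposition 3 (Sharpness).** *Let $0<\rho<1$, $\varepsilon>0$ and $p>0$.*

*(i) For every large $k$ there is a regular chain satisfying (1) with*

$$\liminf_{h\to\infty}\alpha_k(h)^{1/h}\ge1-(1+\varepsilon)\Gamma_k.$$

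*(ii) There is a single regular chain satisfying (1) such that, for all large $k$,*

$$\alpha_k(h)\ge\exp(-4\lambda^{2/3}h^{1/3})\quad\text{whenever}\quad\ln k\le h\le\lambda^{-2}\big(\tfrac18\ln k\big)^3.$$

*(iii) There is a single regular chain with $\alpha(h)\le h^{-p}$ such that, for all large $k$, we have $\alpha_k(h)\ge h^{-p/2}/C$ whenever $\ln k\le h\le k^{1/(p+3)}$.*

Taking $k=\lfloor e^h\rfloor$ gives the lower bounds on $\sup_k\alpha_k(h)$ stated in the introduction. By (iii) and Proposition 2, the condition $\alpha(h)\le h^{-p}$ guarantees $\sup_k\sum_h\alpha_k(h)<\infty$ if and only if $p>2$.

*Proof.* **Step 1: the copula.** We use disjoint intervals, called *traps*, of lengths $\ell_m$. For (i) and (ii), $m$ runs over the integers $m\ge m_0$ and $\ell_m=\rho^m/m^2$. For (iii), $m$ runs over $2,4,8,\dots$ and $\ell_m=\theta m^{-p}$. Here $m_0=m_0(\rho)$ is large and $\theta=\theta(p)$ is small. Trap $m$ is $(y_m-\ell_m,y_m]$, where $y_m=\sum_{l\ge m}\ell_l\le\min(1/4,C\ell_m)$.

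Divide trap $m$ into $m$ equal consecutive intervals $J_{m,1},\dots,J_{m,m}$. Fix an integer $k_*\ge1$ and put $K_m=\max(k_*,\lceil e^{m^4}\rceil)$. Cut each $J_{m,j}$ into *pieces* at all fractions with denominator at most $K_m$.

Take a smooth function with compact support in $(0,1)$, values in $[0,1)$ and integral $1-m^{-3}$. By an affine change of variable, place a copy on the left half of each piece of $J_{m,j}$, and call the sum $\phi^+_{m,j}$. Define $\phi^-_{m,j}$ in the same way on the right halves. These functions have disjoint supports, and each has integral $\mu_m=(1-m^{-3})\ell_m/(2m)$. Put

$$W(u,v)=\sum_m\frac1{\mu_m}\sum_{j=1}^{m-1}\big\{\phi^+_{m,j}(u)\phi^+_{m,j+1}(v)+\phi^-_{m,j+1}(u)\phi^-_{m,j}(v)\big\}.$$

We also write $W$ for the operator with this kernel. The functions $g_0=1-W1$ and $g_1=1-W^*1$ are strictly positive and have a common integral $q_0$. Define

$$c(u,v)=W(u,v)+g_0(u)g_1(v)/q_0.\tag{9}$$

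Both margins of $c$ are uniform. The traps accumulate only at zero, so $c$ defines a regular chain.

**Step 2: mixing of the data.** Under $W$ a path stays in one trap, keeps its sign, and moves one interval per step in a fixed direction. Hence

$$\omega_j:=\int W^j1\le\sum_{m>j}\ell_m,\qquad j\ge1.$$

Put $q_j=\int W^jg_0=\omega_j-\omega_{j+1}$. Let $a_*(h)$ be the target rate, $\rho^h$ or $h^{-p}$. We claim that

$$\omega_h\le\frac{a_*(h)}4,\qquad\frac1{q_0}\sum_{j=1}^{h-1}q_ja_*(h-j)\le\frac{a_*(h)}2.\tag{10}$$

In the geometric case, both follow from $q_0\ge3/4$ and

$$\sum_{j\ge1}\omega_j\rho^{-j}\le\frac\rho{1-\rho}\sum_{m\ge m_0}m^{-2}\le\frac14.$$

In the polynomial case, $\omega_j\le C\theta j^{-p}$. Splitting the sum at $h/2$ bounds it by $2^p\omega_1h^{-p}+\omega_{\lceil h/2\rceil}\le C\theta h^{-p}$, so (10) holds for small $\theta$.

Let $f$ be a centered indicator and $e_h=\langle g_1,Q^{h-1}f\rangle$. Iterating (9),

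$$Q^hf=\frac{e_h}{q_0}g_0+\Big(W^hf+\frac1{q_0}\sum_{j=1}^{h-1}e_{h-j}W^jg_0\Big).$$

The bracket has $L^1$ norm at most $S_h=\omega_h+q_0^{-1}\sum_{j=1}^{h-1}q_j|e_{h-j}|$. Since $\int Q^hf=0$, we have $|e_h|\le S_h$. Induction and (10) give $S_h\le a_*(h)/2$. Therefore $\|Q^hf\|_1\le a_*(h)$, and $\alpha(h)\le a_*(h)$ for every choice of $k_*$.

**Step 3: a slowly decaying function.** Fix a trap $m$ and put

$$s_j=\sin\frac{\pi j}{m+1},\qquad\psi=\sum_{j=1}^ms_j\mathbf 1_{J_{m,j}},\qquad\sigma=(1-m^{-3})\cos\frac\pi{m+1}.$$

Then $\|\psi\|_V\le2$, $\int\psi\le\ell_m$ and $\|\psi\|_2^2\ge\ell_m/2$. Also,

$$Q\psi\ge W\psi=\sum_{j=1}^m(s_{j+1}\phi^+_{m,j}+s_{j-1}\phi^-_{m,j}).$$

The function $\chi=W\psi-\sigma\psi$ vanishes outside the trap and satisfies $|\chi|\le1$. It integrates to zero on every piece, because $s_{j+1}+s_{j-1}=2s_j\cos(\pi/(m+1))$.

Let $k\le K_m$ and $0\le g\le1$. Then $Lg$ is constant on the pieces of this trap, so $\langle Lg,Q\psi-\sigma\psi\rangle\ge\langle Lg,\chi\rangle=0$. Since $Q_k=L^*QL$, two applications of (5) give

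$$\langle g,Q_k\psi-\sigma\psi\rangle\ge-\Delta,\qquad\Delta=4\sqrt{y_m/k}.\tag{11}$$

Use the identity $Q_k^h-\sigma^h=\sum_{j<h}\sigma^jQ_k^{h-1-j}(Q_k-\sigma)$, and apply (11) to $g=Q_k^{*(h-1-j)}\psi$. We obtain $\langle\psi,Q_k^h\psi\rangle\ge\sigma^h\|\psi\|_2^2-h\Delta$. By (4),

$$\alpha_k(h)\ge\tfrac12\ell_m\sigma^h-\ell_m^2-h\Delta.\tag{12}$$

**Step 4: choice of the trap.** For (i), take $k_*=k$. In every trap, $\phi^+_{m,j}$ and $\phi^-_{m,j}$ then have equal integrals on each cell. Exchanging the signs turns $c(u,v)$ into $c(v,u)$. Hence $c_k$ is symmetric and $Q_k$ is self-adjoint.

Let $m$ be the largest integer with $k\rho^m\ge m^8$. Then $m\sim\lambda^{-1}\ln k$ and $\Delta/\ell_m\le C(k\ell_m)^{-1/2}\le Cm^{-3}$. By (11) with $g=\psi$, the Rayleigh quotient of $\psi-\int\psi$ is at least

$$\sigma-2\Delta/\ell_m-2\ell_m=1-(1+o(1))\Gamma_k.$$

So $Q_k$ has a centered eigenfunction whose eigenvalue $z$ is at least this large. The eigenfunction is a polynomial, hence bounded. By (4), $\alpha_k(h)/z^h$ is bounded away from zero, which proves (i).

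For (ii), take $k_*=1$, $x=(h/\lambda)^{1/3}$ and $m=\lceil2x\rceil$. For large $h\ge\ln k$, we have $K_m\ge e^{2h}\ge k$. As $h\to\infty$,

$$\ell_m\sigma^h=e^{-(2+\pi^2/8+o(1))\lambda x},\qquad\ell_m^2=e^{-(4+o(1))\lambda x}.$$

The upper restriction on $h$ gives $\Delta\le4k^{-1/2}\le4e^{-4\lambda x}$. Since $2+\pi^2/8<4$, (12) proves (ii).

For (iii), take $k_*=1$ and let $m$ be the power of two in $[\sqrt h,2\sqrt h)$. Then $K_m\ge k$, $\sigma^h$ is bounded away from zero, and $\ell_m$ has order $h^{-p/2}$. In the stated range, $h\Delta\le4hk^{-1/2}=o(h^{-p/2})$, and (12) applies again. □

The trap used in (i) has length $1/k$ up to logarithmic factors. It survives smoothing because it lies at the boundary, where the Bernstein kernel is narrowest.

We turn to the estimator. The next proof applies Proposition 1 to the empirical sequence $\hat V$ itself, so it does not require $\hat c_k$ to be a consistent density estimator.

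**Proposition 4 (Mixing of the Fitted Chain).** *Suppose that (1) holds, and let $0<\varepsilon<1/2$. There are $k_0,C,\delta>0$, depending only on $\rho$ and $\varepsilon$, and events $\Omega_n$ with $P(\Omega_n)\ge1-Cn^{-\delta}$, on which*

$$\hat\alpha_k(h)\le\min\big[\{1-(1-\varepsilon)\Gamma_k\}^h,\ C\exp(-\delta h^{1/3})\big]\tag{13}$$

*for all $k_0\le k\le n$ and $h\ge1$. For the chain of Proposition 3(ii) and large $n$, we also have $\hat\alpha_k(h)\ge\exp(-4\lambda^{2/3}h^{1/3})$ on $\Omega_n$ whenever $k\le n$ and $\ln n\le h\le\delta\ln^3k$.*

Since the event does not depend on $k$, the order may be chosen from the data.

*Proof.* Fix $0<\gamma\le1/400$ with $(1+20\gamma)^{-2}>1-\varepsilon$. We may assume that $n$ is large. Put $\eta=n^{-\gamma}$, $H=\lceil\ln^4n\rceil$ and $\kappa=H\ln n/n\le n^{\gamma-1}$. Let $P^j$ be the law of $(U_0,U_j)$, let $P_n^j$ be its cyclic empirical version, and let $\hat P^j$ be the law of $(\hat V_0,\hat V_j)$ given the data.

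**Step 1: the event.** With probability $1-O(1/n)$,

$$|P_n^j(A\times B)-P^j(A\times B)|\le C\big\{\sqrt{l\kappa P^j(A\times B)}+l\kappa\big\}\tag{14}$$

for all $0\le j\le H$, all $l\ge1$, and all unions $A,B$ of at most $l$ intervals.

To prove this, approximate $A$ and $B$ from inside and outside on the grid of mesh $1/n$, at a cost of $4l/n$. There are at most $(n+1)^{4l}$ pairs of grid sets. Discard the $j$ pairs of observations that wrap around, and split the others into $2H$ classes according to $t$ modulo $2H$.

A pair rounded to the grid takes at most $n^2$ values, and it is at least $H$ time steps after the earlier pairs of its class. So each rounded class is within total variation distance $n^3\rho^H$ of an independent sample. By Bernstein's inequality, a binomial count with mean $\mu$ deviates from $\mu$ by more than $\sqrt{2\mu z}+z$ with probability at most $2e^{-z}$. Take $z=10l\ln n$ and apply the union bound over sets, classes, $j$ and $l$. Adding the deviations of the $2H$ classes gives (14).

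Next let $\mathcal E=\{u:\min(u,1-u)\le n^{57\gamma-1}\}$. The probability that $P_n^j(\mathcal E\times\mathcal E)>0$ for some $j$ with $(1+\gamma)\lambda^{-1}\ln n\le j\le H$ is at most

$$\sum_j\{n(|\mathcal E|^2+\rho^j)+j|\mathcal E|\}=O(n^{-\gamma}).$$

Let $\Omega_n$ be the event that (14) holds and no such $j$ exists. We work on $\Omega_n$ from now on.

**Step 2: ranks.** Let $T(v)=U_{(\lceil nv\rceil)}$ be the empirical quantile function, with $T(0)=0$. Then $T(\hat V_t)=U_{\tau+t}$. If $A$ is a union of at most $l$ intervals $(v_1,v_2]$, let $A'$ be the union of the intervals $[T(v_1),T(v_2)]$.

The events $\hat V_t\in A$ and $T(\hat V_t)\in A'$ can differ only if $T(\hat V_t)$ is one of the $2l$ endpoints. By (14), each point has empirical mass at most $C\kappa$. Applying (14) with $j=0$ now gives $\big||A|-|A'|\big|\le C(\sqrt{l\kappa|A'|}+l\kappa)$, and hence $|A'|\le C(|A|+l\kappa)$. For two such sets with $|A|,|B|\le u$, and for $0\le j\le H$, it follows that

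$$|\hat P^j(A\times B)-P^j(A'\times B')|+\big||A|-|A'|\big|+\big||B|-|B'|\big|\le C(\sqrt{l\kappa u}+l\kappa).\tag{15}$$

In particular, for $1\le j\le H$,

$$D_j(A,B):=\big|\hat P^j(A\times B)-|A||B|\big|\le\rho^j+C(\sqrt{l\kappa u}+l\kappa).\tag{16}$$

**Step 3: blocks.** Fix $2\le k\le n$, and call $\min(i+1,k-i)$ the *depth* of $I_i$. Split the cells into a left half, where $i+1\le k-i$, and a right half. Starting from the outer end of each half, form consecutive blocks, giving $\lceil\eta\sqrt d\rceil$ cells to a block that starts at depth $d$. Merge an incomplete last block with its predecessor. A block starting at depth $d$ then has between $\eta\sqrt d$ and $1+3\eta\sqrt d$ cells. A block containing a cell of depth $d$ has at least $\eta\sqrt d/2$ cells.

Suppose that $i<j$ lie in a block starting at depth $d$. Using $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$ and the logarithmic moments of the beta law,

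$$2\int\frac{(b_j-b_i)^2}{b_i+b_j}\le\int(b_j-b_i)\ln\frac{b_j}{b_i}=(j-i)\sum_{t=i+1}^j\Big(\frac1t+\frac1{k-t}\Big)\le\frac{2(j-i)^2}d\le18\eta^2.$$

Thus $|\int f(b_j-b_i)|^2\le9\eta^2\int f^2(b_i+b_j)$. Let $\bar f$ denote the average of $Lf$ over each block. Averaging the last inequality over $i$ and $j$ within blocks gives

$$\|Lf-\bar f\|_2\le3\eta\|f\|_2.\tag{17}$$

Consider a union of blocks of measure at most $u$. It has $s\le nu$ cells. At most $2s^{2/3}$ of its blocks lie entirely within depth $s^{2/3}$, and each of the others has at least $\eta s^{1/3}/2$ cells. So it has $l\le4(nu)^{2/3}/\eta$ blocks, and

$$l\kappa\le4n^{2\gamma}(nu)^{-1/3}u.\tag{18}$$

With $u=1$, the right side of (15) is therefore at most $Cn^{-\gamma}$.

Let $a(j)$ and $r(j)$ now refer to the smoothed sequence of $\hat V$. Use (3) and (17), and integrate (16) over the level sets of $\bar f$ and $\bar g$ for indicators $f,g$. This gives

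$$a(j)\le\rho^j+Cn^{-\gamma},\qquad1\le j\le H.\tag{19}$$

**Step 4: maximal correlations.** Put $M=\lceil(1+20\gamma)\lambda^{-1}\ln k\rceil$. We claim that, for $M\le j\le H$ and nonempty unions of blocks $A,B$,

$$D_j(A,B)\le Ck^{-\gamma}\sqrt{|A||B|}.\tag{20}$$

Let $u$ be the larger and $v\ge1/k$ the smaller of $|A|$ and $|B|$. There are three cases.

- If $v\le n^{-2\gamma}u$, then $D_j\le v\le n^{-\gamma}\sqrt{uv}$.
- If $v>n^{-2\gamma}u$ and $nu\ge n^{18\gamma}$, then (16) and (18) give $D_j\le\rho^M+Cn^{-2\gamma}u\le(k\rho^M+Cn^{-\gamma})\sqrt{uv}$.
- If $nu<n^{18\gamma}$, then $k>n^{1-18\gamma}$, and so $j\ge(1+\gamma)\lambda^{-1}\ln n$. All cells of $A$ and $B$ have depth at most $4n^{38\gamma}$, so they lie within $4n^{56\gamma-1}$ of $\{0,1\}$. By (14), each component of $\mathcal E$ contains at least $n^{57\gamma}/2$ observations. Hence $T(A\cup B)\subset\mathcal E$ and $\hat P^j(A\times B)=0$. Then $D_j=uv\le n^{-\gamma}\sqrt{uv}$.

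This proves (20). If $\|f\|_2\le1$, then $|\bar f|\le\sqrt k$, and Chebyshev's inequality gives

$$\int_0^\infty\big|\{|\bar f|>z\}\big|^{1/2}dz\le1+\ln k.$$

Integrate (20) over the level sets of the positive and negative parts of $\bar f$ and $\bar g$. Together with (3) and (17), this yields $r(j)\le Ck^{-\gamma}\ln^2k$ for $M\le j\le H$.

**Step 5: upper bounds.** Apply Proposition 1(i) with $N=M^3\le H$. As $k\to\infty$, uniformly in $n\ge k$,

$$w\le\{1+O(M^{-3})+O(M^3k^{-\gamma}\ln^2k)\}\cos\frac\pi{M+2}=1-\frac{1+o(1)}{(1+20\gamma)^2}\,\Gamma_k.$$

This is the first bound in (13). For the second, let $x=(h/\lambda)^{1/3}$, which we may assume is at least one. If $\lambda x\le\gamma\ln n$, then (19) and Proposition 1(ii) with $m=\lfloor x\rfloor$ give $\hat\alpha_k(h)\le Ce^{-\lambda x}$. Otherwise, the first bound gives

$$\hat\alpha_k(h)\le\exp\{-(\lambda x)^3/\ln^2n\}\le e^{-\gamma^2\lambda x}.$$

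**Step 6: lower bound.** For $0\le g\le1$, put $A_z=\{\bar g>z\}$ and $G=\int_0^1\mathbf 1_{A_z'}\,dz$, so that $0\le G\le1$. Let $B=(0,y]$. By (5) and (17),

$$\langle g,\hat Q_k^j\mathbf 1_B\rangle=\int_0^1\hat P^j(A_z\times B)\,dz+O(k^{-1/2}+\eta),\qquad j=0,1.$$

Here $B'=[0,T(y)]$, so $|B\triangle B'|=\big||B|-|B'|\big|$. By (15), the integral equals $\langle G,Q^j\mathbf 1_B\rangle+O(n^{-\gamma})$. By linearity, for all step functions $\psi_0,\psi_1$,

$$\big|\langle g,\hat Q_k\psi_1-\psi_0\rangle-\langle G,Q\psi_1-\psi_0\rangle\big|\le C(\|\psi_0\|_V+\|\psi_1\|_V)k^{-\gamma}.\tag{21}$$

Now take the chain of Proposition 3(ii), with $m=\lceil2x\rceil$ and the corresponding $\psi,\sigma,\chi$. If $h\ge\ln n$, then $K_m\ge n^2$. The integral of $\chi$ over any interval is at most $2/K_m$ in absolute value, and each $A_z'$ consists of at most $n$ intervals. Hence

$$\langle G,Q\psi-\sigma\psi\rangle\ge\langle G,\chi\rangle\ge-2/n.$$

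By (21), inequality (11) holds for $\hat Q_k$ with $\Delta=Ck^{-\gamma}$, and therefore (12) holds for $\hat\alpha_k$. If $\delta\le\lambda^{-2}(\gamma/4)^3$ and $h\le\delta\ln^3k$, then $\Delta\le Ce^{-4\lambda x}$. The calculation for Proposition 3(ii) completes the proof. □

Although the uniform rate in (13) is not geometric, it is summable. This is enough for resampling.

**Proposition 5 (Bootstrap).** *Suppose that $\{X_t\}$ is a Markov chain satisfying (1). Let $\varphi$ be bounded, measurable and continuous outside an $F$-null set. Let $2\le k_n\le n$ be possibly data dependent, with $k_n\to\infty$ in probability. Draw a stationary chain $Z^*$ from $\hat c_{k_n}$, and put $X_t^*=F_n^{-1}(Z_t^*)$, where $F_n$ is the empirical distribution function. Then the conditional law of*

$$n^{-1/2}\sum_{t=1}^n\{\varphi(X_t^*)-\varphi(X_t)\}$$

*converges weakly in probability to $N(0,\sigma_\varphi^2)$, where $\sigma_\varphi^2=\sum_{j\in\mathbb Z}\mathrm{Cov}(\varphi(X_0),\varphi(X_j))$. This is also the limit law of $n^{-1/2}\sum_{t=1}^n\{\varphi(X_t)-E\varphi(X_0)\}$.*

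*Proof.* Passing to subsequences, we may fix a sample path on which $k_n\to\infty$, $\Omega_n$ holds eventually, and $F_n\to F$ uniformly. By (21), for step functions $\psi_0,\psi_1$,

$$\|\hat Q_{k_n}\psi_1-\psi_0\|_1\le2\|Q\psi_1-\psi_0\|_1+o(1).$$

Step functions are dense and the operators are contractions, so $\hat Q_{k_n}\to Q$ strongly in $L^1$. Also, $\varphi\circ F_n^{-1}\to\varphi\circ F^{-1}$ boundedly and almost everywhere. Since the data are Markov, each bootstrap autocovariance converges to the true one. By (4) and (13), the bootstrap autocovariances are dominated by a summable sequence. Hence the variance of a block whose length tends to infinity, divided by that length, tends to $\sigma_\varphi^2$.

The bootstrap mean of $\varphi(X_t^*)$ is the sample mean. Split the centered sum into blocks of length $\lfloor n^{1/3}\rfloor$ separated by gaps of length $\lfloor n^{1/4}\rfloor$. The gaps and the remainder have total variance $o(n)$. By Volkonskii and Rozanov (1959), the characteristic function of the sum of the blocks differs from the product of their characteristic functions by at most $16n\hat\alpha_{k_n}(\lfloor n^{1/4}\rfloor)$, which tends to zero. Each block is $O(n^{1/3})$, so Lindeberg's theorem applies. The same blocking argument applies to the data. □

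## 4 Conclusion

The chain generated by a Bernstein density copula inherits α-mixing from the data, but dependence that lasts $m$ steps in the data can last about $m^2$ steps in the chain. This accounts for the rate $1-(1+o(1))\Gamma_k$, the exponent $1/3$, and the halving of polynomial exponents. Two questions remain open. The best constant in front of $\lambda^{2/3}h^{1/3}$ is only shown to lie between 1 and 4. Our results for the estimator assume geometric mixing and a first-order model of a scalar series, and their analogues under polynomial mixing or in higher dimension are not treated.
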